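# Wiener's Lemma: How large can the inverse be when the Fourier transform stays above one half?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiener's lemma says that a nonvanishing absolutely convergent Fourier series has an absolutely convergent reciprocal, but it gives no bound on the norm of the reciprocal. Nikolski's inversion problem asks for the best such bound, for a series or a measure of norm at most $1$ whose transform has modulus at least $\delta$. No bound exists for $\delta\le 1/2$, and the earlier bounds known to us require $\delta>0.593$. We prove that the best bound is exactly $1/(2\delta-1)$ for every $\delta>1/2$, in the Wiener algebra and in the measure algebra of every nontrivial torsion-free locally compact abelian group. On an arbitrary infinite locally compact abelian group the threshold is still $1/2$, and the same formula is exact for $\delta$ near $1/2$. The main step writes the discrete part of the measure as a convolution of two sparse noises, each consisting of a point mass and a lighter remainder.

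## 1 INTRODUCTION

Deconvolution is the task of recovering a measure $\lambda$ from $\mu*\lambda$. It is stable in total variation when $\mu$ has a convolution inverse, and $\|\mu^{-1}\|$ is the factor by which errors can grow. Usually one knows only a lower bound on the Fourier transform of $\mu$. For a locally compact abelian (LCA) group $G$, we therefore consider

$$c_G(\delta)=\sup\big\{\|\mu^{-1}\| :\ \|\mu\|\le 1,\ \ \inf|\hat\mu|\ge\delta\big\},\qquad 0<\delta\le1 .$$

Here $\mu$ ranges over complex measures on $G$, and $\|\mu^{-1}\|=\infty$ if there is no inverse. The infimum of the $\delta$ with $c_G(\delta)<\infty$ is called the critical constant. The case $G=\mathbb Z$ is the quantitative form of Wiener's lemma [11].

### 1.1 Related Papers

Stafney [9] showed that $c_{\mathbb Z}(\delta)$ can be infinite, and Shapiro [8] gave further counterexamples. The systematic study is due to Nikolski [6], who also surveys the earlier history. He placed the critical constant of every infinite LCA group in $[1/2,1/\sqrt2]$, with $c_G(\delta)\le(2\delta^2-1)^{-1}$ for $\delta>1/\sqrt2$. For power series whose modulus is at least $\delta$ on the whole unit disc, he obtained the exact bound $(2\delta-1)^{-1}$. For groups, even for $\mathbb Z$, he left open both the function $c_G$ and the critical constant, whose conjectured value is $1/2$.

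The closest work is by Ohrysko and Wasilewski [7]. They proved that $\mu$ is invertible whenever $\delta>1/2$, without a uniform bound on the inverse. They obtained a bound for $\delta>(\sqrt{33}-1)/8\approx0.593$ when the positions of the two largest atoms differ by an element of infinite order. These are the strongest earlier results that we know.

### 1.2 Motivations

Our starting point comes from generative adversarial networks. Truong [10] adds to the training data a sparse noise with law $(1-\gamma)\varepsilon_0+\gamma g$, where $\varepsilon_0$ is the point mass at zero. We call the two terms the *spike* and the *slab*. He observes that this noise moves every distribution by at most $\gamma$ in total variation, whatever the slab is. For $\gamma<1/2$, the same estimate shows that the noise can be removed at cost $1/(1-2\gamma)$. With $\delta=1-\gamma$, this cost is $1/(2\delta-1)$.

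This suggests asking whether every measure with $\|\mu\|\le1$ and $\inf|\hat\mu|>1/2$ is a sparse noise with a complex slab. That is false, because the largest atom may carry less than half of the mass (Section 3.2). We show that on a torsion-free group, *two* sparse noises in succession always suffice for the discrete part. Their costs multiply to at most $1/(2\delta-1)$. A suitable choice of slab in Truong's noise gives the matching lower bound.

### 1.3 Contributions

- We prove that $c_G(\delta)=1/(2\delta-1)$ for all $\delta>1/2$ on every nontrivial torsion-free LCA group, including $\mathbb Z^d$ and $\mathbb R^d$ (Theorem 2).
- We obtain this from a factorization into two spike-and-slab measures.
- We prove that $c_G(\delta)\le\max\{K,1/(2\delta-1)\}$ on every LCA group, with an absolute constant $K$ (Theorem 7). Hence the critical constant of every infinite LCA group is $1/2$.

Our constant $K$ is very large. For groups with torsion, we do not determine the exact value of $c_G(\delta)$ when $1/(2\delta-1)<K$.

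### 1.4 Notations

Let $M(G)$ be the algebra of complex regular Borel measures on $G$, with the total variation norm $\|\cdot\|$. Products and powers of measures are convolutions. The point mass at $x$ is $\varepsilon_x$, and a scalar $b$ also stands for $b\varepsilon_0$. We put $\tilde\mu(A)=\overline{\mu(-A)}$, and $\hat\mu(\xi)=\int\bar\xi\,d\mu$ for a continuous character $\xi$. The discrete and continuous parts of $\mu$ satisfy $\|\mu\|=\|\mu_d\|+\|\mu_c\|$.

Discrete measures are identified with functions $f\in\ell^1(G)$. Their transforms extend continuously to the compact group $\Gamma$ of all characters of $G$, continuous or not. We write $\mathbb E$ for the Haar average on $\Gamma$, so that

$$\mathbb E\hat f=f(0),\qquad \mathbb E|\hat f|^2=\|f\|_2^2=\sum_x|f(x)|^2 .$$

By Gelfand theory, the spectrum of $f$ in $\ell^1(G)$ is $\hat f(\Gamma)$.

## 2 THEORETICAL RESULTS

The estimate behind [10, Lemma 3] is $\|(b+h)\lambda-b\lambda\|\le\|h\|\|\lambda\|$. It holds for every complex slab $h$ and every measure $\lambda$. Summing the Neumann series gives the classical consequence

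$$\|h\|<|b|\quad\Longrightarrow\quad\|(b+h)^{-1}\|\le\frac1{|b|-\|h\|}. \tag{1}$$

Taking the largest atom as the spike leads to the following known result.

**Theorem 1** (Nikolski [6])**.** *If $\delta>1/\sqrt2$, then $c_G(\delta)\le(2\delta^2-1)^{-1}$.*

To reach $1/2$, we apply (1) to two factors separately.

**Theorem 2.** *Let $G\ne\{0\}$ be a torsion-free LCA group. Then $c_G(\delta)=\infty$ for $\delta\le1/2$, and*

$$c_G(\delta)=\frac1{2\delta-1}\qquad\text{for }\ \tfrac12<\delta\le1 .$$

*Moreover, if $\|\mu\|\le1$ and $|\hat\mu|\ge\delta>1/2$, then $\mu_d=c\,\varepsilon_x(1-u)(1-v)$ for some $c\in\mathbb C$, $x\in G$ and $u,v\in\ell^1(G)$ with*

$$\|u\|<1,\qquad\|v\|<1,\qquad |c|(1-\|u\|)(1-\|v\|)\ge2\delta-\|\mu_d\| .$$

The proof uses four lemmas, which are proved in Appendices A–D. The first is due to Glicksberg and Wik [2] and was applied to this problem in [7].

**Lemma 3.** *On any LCA group, if $|\hat\mu|\ge\delta$, then $|\hat\mu_d|\ge\delta$ on $\Gamma$.*

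Call $\mu$ *normalized* if, with $f=\mu_d$,

$$\|\mu\|<2,\qquad|\hat f|\ge1\ \text{ on }\Gamma,\qquad a:=f(0)=\max_x|f(x)| .$$

Suppose that $\|\mu\|\le1$ and $|\hat\mu|\ge\delta>1/2$. Divide $\mu$ by $\delta$, translate a largest atom to $0$, and multiply by a unimodular constant to make that atom positive. By Lemma 3, the resulting measure $\mu'$ is normalized, and

$$\|\mu^{-1}\|=\frac{\|\mu'^{-1}\|}{\delta},\qquad2-\|\mu'\|\ge\frac{2\delta-1}\delta . \tag{2}$$

For a normalized measure, we have $1\le\|f\|_2^2\le a\|f\|$. We also have $|\hat f-a|^2\le(2-a)^2$, which gives $2a\operatorname{Re}\hat f\ge4a-3$. Hence

$$a>\frac12,\qquad 2-\frac3{2a}\le\operatorname{Re}\hat f\le2 . \tag{3}$$

**Lemma 4.** *If $G$ is torsion-free and $\mu$ is normalized, then $a>3/5$.*

**Lemma 5.** *If $\mu$ is normalized and $a\ge3/5$, then*

$$\mathbb E\log|\hat f+t|\ge\log(1+t/2)\qquad\text{for }0\le t\le4/5 .$$

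The last lemma is the known lower bound [6, 8]. We prove it using the noise laws of [10].

**Lemma 6.** *If $G$ is infinite, then $c_G(\delta)\ge1/(2\delta-1)$ for $\delta>1/2$, and $c_G(\delta)=\infty$ for $\delta\le1/2$.*

*Proof of Theorem 2.* Lemma 6 gives the lower bounds. For the upper bound, let $\mu$ be normalized and let $f=\mu_d$. We enlarge the spike until it outweighs the slab, and follow a factorization along the way.

**Step 1: the factors.** A torsion-free abelian group has a translation-invariant total order [5]. Fix one. By Lemma 4 and (3), $\operatorname{Re}\hat f\ge-1/2$. Since $|\hat f|\ge1$, the range of $\hat f$ avoids $(-\infty,0]$. The same is then true of $\hat f+t$ for every $t\ge0$.

The holomorphic functional calculus therefore defines the principal logarithm $\psi_t=\log(f+t)\in\ell^1(G)$. It is norm-continuous in $t$, because one contour serves for all nearby values of $t$. As in the classical Wiener–Hopf method [4], let $\psi_t^+$ and $\psi_t^-$ be its restrictions to $\{x>0\}$ and $\{x<0\}$, and put

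$$c_t=\exp\psi_t(0),\qquad u_t=1-\exp\psi_t^+,\qquad v_t=1-\exp\psi_t^- .$$

Then $u_t$ is supported on $\{x>0\}$, $v_t$ is supported on $\{x<0\}$, and both are norm-continuous in $t$. Moreover,

$$f+t=c_t(1-u_t)(1-v_t),\qquad\log|c_t|=\mathbb E\log|\hat f+t| . \tag{4}$$

**Step 2: neither slab can have norm $1$.** The measures $1$, $u_t$ and $v_t$ have disjoint supports. Hence

$$\frac{\|f\|+t}{|c_t|}=\|1-u_t-v_t+u_tv_t\|\ge1+\|u_t\|+\|v_t\|-\|u_t\|\|v_t\| .$$

The right side equals $2-(1-\|u_t\|)(1-\|v_t\|)$. For $0\le t\le4/5$, Lemma 5 gives $2|c_t|\ge2+t$. Therefore

$$|c_t|(1-\|u_t\|)(1-\|v_t\|)\ \ge\ 2|c_t|-\|f\|-t\ \ge\ 2-\|f\|\ >\ 0 . \tag{5}$$

In particular, $\|u_t\|\ne1$ throughout $[0,4/5]$.

**Step 3: both slabs have norm below $1$.** Take $t=4/5$. Then $a+t>7/5>2-a>\|f-a\|$. So we can write $f+t=(a+t)(1-k)$ with $\|k\|<1$. The nonzero measure

$$w=\frac{a+t}{c_t}\exp(-\psi_t^-)$$

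is supported on $\{x\le0\}$. By (4), $(1-k)w=1-u_t$, that is, $kw=u_t+(w-1)$. The two terms on the right have disjoint supports, so

$$\|u_t\|+\|w-1\|=\|kw\|<\|w\|\le1+\|w-1\| .$$

Thus $\|u_{4/5}\|<1$. This is the analogue of the fact that a ladder height distribution has mass at most one [1].

By Step 2 and continuity, $\|u_0\|<1$. Then (5) gives $\|v_0\|<1$. Equations (4) and (5) at $t=0$ give the stated factorization once the normalization is undone.

**Step 4: inversion.** Applying (1) to each factor and using (5), we get

$$\|f^{-1}\|\le\frac1{|c_0|(1-\|u_0\|)(1-\|v_0\|)}\le\frac1{2-\|f\|} .$$

Finally, $\mu=f(1+f^{-1}\mu_c)$, and $\|f^{-1}\mu_c\|\le\|\mu_c\|/(2-\|f\|)<1$. Another application of (1) gives

$$\|\mu^{-1}\|\le\frac1{2-\|f\|-\|\mu_c\|}=\frac1{2-\|\mu\|} .$$

By (2), this proves $c_G(\delta)\le1/(2\delta-1)$. ∎

The parameter $t$ is needed only in the analysis. The inverse itself is given by the following norm-convergent expansions.

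> **Algorithm 1: Inversion through two spike-and-slab factors**
>
> **Input:** a normalized measure $\mu=f+\mu_c$ on a totally ordered group.
>
> 1. Set $\psi\leftarrow\log f$, and split it as $\psi^-+\psi(0)+\psi^+$.
> 2. Set $u\leftarrow1-\exp\psi^+$ and $v\leftarrow1-\exp\psi^-$.
> 3. Set $R\leftarrow e^{-\psi(0)}\big(\sum_{n\ge0}u^n\big)\big(\sum_{n\ge0}v^n\big)$.
> 4. Return $R\sum_{n\ge0}(-R\mu_c)^n$.

A group with torsion has no invariant total order, so the general case needs a different argument.

**Theorem 7.** *There is an absolute constant $K$ such that, for every LCA group $G$ and every $\delta\in(1/2,1]$,*

$$c_G(\delta)\le\max\Big\{K,\ \frac1{2\delta-1}\Big\} .$$

*Consequently, every infinite LCA group has critical constant $1/2$, and satisfies $c_G(\delta)=1/(2\delta-1)$ whenever $0<2\delta-1\le1/K$.*

The next lemma lets a bounded number of atoms play the role of the spike. It is a uniform version of the passage to the discrete part in [7], and is proved in Appendix E.

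**Lemma 8.** *For each $\beta\in(0,1/4)$ there is $C(\beta)<\infty$, independent of $G$, with the following property. Every normalized $\mu$ has a restriction $\nu$ to a finite set, containing its two largest atoms, such that*

$$|\hat\nu|\ge1-3\beta\ \text{ on }\Gamma,\qquad\|\nu^{-n-1}\|\le C(\beta)(1-4\beta)^{-n}\quad(n\ge0).$$

*Proof of Theorem 7.* Let $\mu$ be normalized, and put

$$f=\mu_d,\qquad\eta=2-\|\mu\|,\qquad\theta=10^{-3}.$$

By (2), it suffices to bound $\|\mu^{-1}\|$ either by an absolute constant or by $1/\eta$. The last sentence of the theorem then follows from Lemma 6.

**Case 1: $|f(x)|>\theta$ for some $x\ne0$.** Apply Lemma 8 with $\beta=\theta/100$. Since $a>1/2$,

$$\|\nu\|^2\ge\|\nu\|_2^2+2a\theta\ge(1-3\beta)^2+100\beta\ge1+94\beta .$$

So $\|\nu\|\ge1+40\beta$, and $\|\mu-\nu\|=\|\mu\|-\|\nu\|\le1-40\beta$. The series $\sum_{n\ge0}(\nu-\mu)^n\nu^{-n-1}$ therefore converges to $\mu^{-1}$. Its norm is at most $C(\beta)/(36\beta)$.

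**Case 2: $|f(x)|\le\theta$ for all $x\ne0$.** Write

$$\mu=a+h,\qquad r=\|h\|,\qquad\tau=1-a,$$

so that $r=1+\tau-\eta$ and $a-r=\eta-2\tau$. If $\tau\le0$, then (1) gives $\|\mu^{-1}\|\le1/\eta$. Assume that $\tau>0$. We have

$$1-a^2\le\sum_{x\ne0}|f(x)|^2\le\tfrac32\theta ,$$

and so $\tau=(1-a^2)/(1+a)\le\theta$. If $\eta\ge0.01$, then (1) gives $\|\mu^{-1}\|\le125$. We may therefore assume that

$$0<\tau\le0.001,\qquad0<\eta<0.01,\qquad0.99\le r\le1.001 .$$

Here the slab may slightly outweigh the spike. We show that cancellation in its fourth power makes up for this. Put

$$\sigma=\sum_{x\ne0}f(x)f(-x),\qquad S=\sum_{x\ne0}|f(x)f(-x)| .$$

Write $\hat f-1=\zeta=X+iY$. By (3), $-\frac12-2\tau\le X\le1$. Since $|\hat f|\ge1$, we also have $Y^2\ge-2X-X^2$. The quantity $\operatorname{Re}(\zeta-\zeta^2)=X-X^2+Y^2$ is nonnegative when $X\ge0$. When $X<0$, it is at least $|X|(1+2X)$. This is nonnegative if $X\ge-1/2$, and is at least $-8\tau X^2$ otherwise. Thus

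$$\operatorname{Re}(\zeta-\zeta^2)\ge-8\tau|\zeta|^2\quad\text{on }\Gamma .$$

Now $\mathbb E\zeta=-\tau$, $\mathbb E\zeta^2=\tau^2+\sigma$ and $\mathbb E|\zeta|^2\le2\theta$. Averaging gives

$$S\ge-\operatorname{Re}\sigma\ge(1-16\theta)\tau\ge0.98\,\tau . \tag{6}$$

Let $P(z)=z^4-6\sigma z^2$, the first two terms of a Hermite polynomial. For $(x_1,\dots,x_4)\in G^4$, let $N$ count the pairs $i<j$ with $x_i+x_j=0$. Since $h^{\otimes2}\{x_1+x_2=0\}=\sigma$, the measure $P(h)$ is the image of $(1-N)h^{\otimes4}$ under addition. Also

$$|1-N|\le(1-N)^2=1-N+2\binom N2,\qquad\int N\,d|h|^{\otimes4}=6Sr^2 .$$

There are $15$ ways to choose two pairs. In $12$ of them the pairs share an index, and each contributes $r\sum_{x\ne0}|f(x)||f(-x)|^2\le\theta rS$ to $\int\binom N2d|h|^{\otimes4}$. Each of the other three contributes $S^2\le\theta rS$. Hence

$$\|P(h)\|\le r^4-6Sr^2+30\theta rS\le r^4-5.8\,S .$$

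On the other hand, (6) gives $|P(a)|\ge a^4-6a^2\operatorname{Re}\sigma\ge a^4+5.8\,\tau$.

Let $Q=(a+r)(a^2+r^2)$. Then $Q\le4.01$ and $a^4-r^4=(\eta-2\tau)Q$. Using (6) again,

$$|P(a)|-\|P(h)\|\ \ge\ \eta Q-2.22\,\tau+5.8\,S\ \ge\ \eta Q+3S\ \ge\ \eta(Q+12S). \tag{7}$$

Finally, $P(a)-P(h)=\mu q$, where

$$q=(a-h)(a^2+h^2-6\sigma),\qquad\|q\|\le Q+12S .$$

By (7), we can apply (1) to $\mu q$, with spike $P(a)$ and slab $-P(h)$. Thus $\mu^{-1}=q(\mu q)^{-1}$ exists and has norm at most $1/\eta$. ∎

## 3 EXAMPLES

### 3.1 The slab is a probability distribution

Let $p_Z$ be a noise law on $\mathbb R^d$ whose characteristic function has modulus at least $\delta>1/2$. By Theorem 2, any two distributions $p,p'$ satisfy

$$\mathrm{TV}(p,p')\le\frac{\mathrm{TV}(p*p_Z,\ p'*p_Z)}{2\delta-1},\qquad\text{where }\mathrm{TV}(p,p')=\tfrac12\|p-p'\| .$$

The constant is optimal already among the noise laws of [10]. Indeed, Appendix D gives such laws $\mu$, and real finitely supported $q$, with $\|q\|/\|\mu q\|$ arbitrarily close to $1/(2\delta-1)$. For large $x$, the measure $q(1-\varepsilon_x)$ has the same ratio. It is also a multiple of a difference of two probability distributions.

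### 3.2 No atom outweighs the rest

Define $f$ on $\mathbb Z$ by

$$\sum_nf(n)z^n=\frac{z-\rho}{1-\rho z},\qquad\rho=\frac25 .$$

Then $|\hat f|=1$ and $\|f\|=9/5$, which corresponds to $\delta=5/9<0.593$. The largest atom has mass $21/25$, and the others have total mass $24/25$. So (1) applies to no translate of $f$. However,

$$\frac{z-\rho}{1-\rho z}=z\Big(1+\sum_{n\ge1}\rho^nz^n\Big)\big(1-\rho z^{-1}\big),$$

and the two slabs have norms $2/3$ and $2/5$. Since $(1-\frac23)(1-\frac25)=2-\frac95$, equality holds in (5) at $t=0$.

## A Proof of Lemma 3

For a compact neighbourhood $U$ of $0$ with Haar measure $|U|$, let $\phi_U=|U|^{-1/2}\mathbf 1_U$. For every $\lambda\in M(G)$,

$$\|\lambda*\phi_U\|_{L^2(G)}^2=\int\frac{|U\cap(U+x)|}{|U|}\,d(\lambda\tilde\lambda)(x).$$

The integrand lies in $[0,1]$, equals $1$ at $0$, and vanishes outside $U-U$. By regularity, as $U$ shrinks, the integral tends to $(\lambda\tilde\lambda)(\{0\})=\|\lambda_d\|_2^2$.

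Let $q$ be finitely supported. Plancherel's theorem gives $\|\mu q*\phi_U\|_{L^2}\ge\delta\|q*\phi_U\|_{L^2}$. In the limit, $\|\mu_dq\|_2\ge\delta\|q\|_2$, that is,

$$\mathbb E\big[(|\hat\mu_d|^2-\delta^2)|\hat q|^2\big]\ge0 .$$

The functions $\hat q$ are dense in $L^2(\Gamma)$, and $\hat\mu_d$ is continuous. Hence $|\hat\mu_d|\ge\delta$ everywhere on $\Gamma$. ∎

## B Proof of Lemma 4

Put $p_x=|f(x)|$, and suppose that $a\le0.6$. We begin with an observation from [7]. Every $x\ne0$ has infinite order, so some $\xi\in\Gamma$ satisfies $f(x)\overline{\xi(x)}=-p_x$. For this character,

$$1\le|\hat f(\xi)|\le(a-p_x)+(2-a-p_x).$$

Hence $p_x\le1/2$. All terms of $\Sigma=\sum_{x\ne0}p_x(\frac12-p_x)$ are therefore nonnegative, and

$$0\le\|f\|_2^2-1\le a^2+\tfrac12(2-a)-\Sigma-1\le0.06-\Sigma . \tag{8}$$

Each term of $\Sigma$ is thus at most $0.06$. So every point is either *light*, with $p_x\le0.2$, or *heavy*, with $p_x\ge0.3$. Split $\Sigma=\Sigma_\ell+\Sigma_h$ accordingly. The point $0$ is heavy. There is another heavy point, since otherwise $\|f\|_2^2\le0.36+0.2\cdot2<1$.

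Fix an invariant total order. Let $y<z$ be the least and greatest heavy points, and put $m=z-y$. Each Fourier coefficient of the nonnegative function $|\hat f|^2-1$ is bounded by its mean. By (8),

$$\Big|\sum_xf(x+m)\overline{f(x)}\Big|\le0.06-\Sigma_\ell-\Sigma_h . \tag{9}$$

Only the term $x=y$ involves two heavy points, and its modulus is $p_yp_z$.

Let $W$ be the total mass of the light points, so that $W\le\Sigma_\ell/0.3$. For no $x$ can both $x-m$ and $x+m$ be heavy. Hence the terms with exactly one light point contribute at most $0.6W$. The terms with two light points contribute at most $0.2W$. Together these contribute at most $\frac83\Sigma_\ell$. By (9) and (8),

$$p_yp_z\le0.06-\Sigma_h+\tfrac53\Sigma_\ell\le\tfrac83(0.06-\Sigma_h).$$

That is, $p_yp_z+\frac83\Sigma_h\le0.16$. This is impossible if both $p_y$ and $p_z$ exceed $0.4$. Otherwise one of them lies in $[0.3,0.4]$, and it belongs to a nonzero point because $a>1/2$. Then $\Sigma_h\ge0.04$, and $p_yp_z+\frac83\Sigma_h>0.19$. This is again a contradiction. ∎

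## C Proof of Lemma 5

By (3), $X=\operatorname{Re}\hat f$ takes values in $[-\frac12,2]$, and $\mathbb EX=a\ge3/5$. We have $\log|\hat f+t|\ge\varphi(X)$, where

$$\varphi(x)=\tfrac12\log\big(\max\{1,x^2\}+2tx+t^2\big).$$

The function $\varphi$ is concave on each of $[-\frac12,1]$ and $[1,2]$, and

$$\varphi(-\tfrac12)=\tfrac12\log(1-t+t^2),\qquad\varphi(1)=\log(1+t),\qquad\varphi(2)=\log(2+t).$$

An affine function $\ell$ that is at most $\varphi$ at these three points is therefore at most $\varphi$ on $[-\frac12,2]$. It suffices to find such an $\ell$ that is nondecreasing and has $\ell(3/5)\ge\log(1+t/2)$, because then $\mathbb E\varphi(X)\ge\ell(a)\ge\ell(3/5)$.

For $0\le t\le1/2$, take $\ell(x)=x\log(1+t)$. The three comparisons follow from $(1+t)(1-t+t^2)\ge1$, equality at $x=1$, and $(1+t)^2\le2+t$. Also $(1+t)^{3/5}\ge1+t/2$ on $[0,1]$, by concavity and $2^{3/5}>3/2$.

For $1/2\le t\le4/5$, take $\ell(x)=\log(1+t/2)+0.45\,(x-3/5)$. Then

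$$\begin{aligned}
\ell(-\tfrac12)&\le\log1.4-0.495<-0.15<\tfrac12\log\tfrac34\le\varphi(-\tfrac12),\\
\varphi(1)-\ell(1)&\ge\log1.2-0.18>0,\\
\varphi(2)-\ell(2)&=\log2-0.63>0 .
\end{aligned}$$

This proves the lemma in both ranges. ∎

## D Proof of Lemma 6

We use the classical device of a measure with nearly disjoint powers. Fix $m$. We first choose $x_1,\dots,x_m\in G$ so that the value of any sum $\sum s_ix_i$, with $s_i\in\{0,\pm1\}$, determines the number of nonzero $s_i$.

If $\{2x:x\in G\}$ is infinite, choose $x_i$ inductively so that neither $x_i$ nor $2x_i$ belongs to $\{\sum_{j<i}n_jx_j:|n_j|\le2\}$. All the sums are then distinct. Otherwise $\{x:2x=0\}$ is an infinite vector space over $\mathbb F_2$, and we take linearly independent elements of it.

Let $\lambda$ be uniform on $\{x_1,\dots,x_m\}$, and let $g=\lambda\tilde\lambda$. For $\delta\ge1/2$, put

$$\mu=\delta+(1-\delta)g,\qquad\rho=\frac{1-\delta}\delta,\qquad q=\sum_{n=0}^J(-\rho g)^n .$$

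Then $\mu$ is a probability measure, and $\hat\mu\ge\delta$ because $\hat g=|\hat\lambda|^2$.

Let $E_n$ be the set of sums $\sum s_ix_i$ with exactly $2n$ nonzero coefficients. These sets are disjoint. Among $2n$ independent uniform indices, a repetition has probability at most $2n^2/m$. So $g^n(E_n)\ge1-2J^2/m$ for $n\le J$, and

$$\|q\|\ge\Big(1-\frac{4J^2}m\Big)\sum_{n=0}^J\rho^n .$$

Also $\mu q=\delta\big(1-(-\rho g)^{J+1}\big)$, and $\|\mu^{-1}\|\ge\|q\|/\|\mu q\|$. Letting $m\to\infty$ gives

$$c_G(\delta)\ge\frac{\sum_{n=0}^J\rho^n}{\delta(1+\rho^{J+1})} .$$

As $J\to\infty$, this tends to $1/(2\delta-1)$ if $\delta>1/2$, and to infinity if $\delta=1/2$. Since $c_G$ is nonincreasing, it is also infinite for $\delta<1/2$. ∎

## E Proof of Lemma 8

We use the pigeonhole argument over scales that is familiar from arithmetic regularity lemmas [3]. List the atoms of $f$ as $x_1,x_2,\dots$ in order of decreasing modulus. Let $\nu_k$ be the restriction of $f$ to the first $k$ of them, or to all of them if there are fewer than $k$. Then $\|f-\nu_k\|_2^2\le4/k$.

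Put $D=\lceil4\pi/\beta\rceil$, $k_0=2$ and $k_{i+1}=\lceil5D^{k_i}/\beta^2\rceil$. Since $\|f\|<2$, some $i<\lceil2/\beta\rceil$ satisfies $\|\nu_{k_{i+1}}-\nu_{k_i}\|\le\beta$. Set

$$k=k_i,\qquad\nu=\nu_k,\qquad\omega=f-\nu_{k_{i+1}} .$$

The integer $k$ is bounded in terms of $\beta$ alone.

Let $B=\{\xi\in\Gamma:|\xi(x_j)-1|\le\beta/2\text{ for }j\le k\}$. Divide the circle into $D$ equal arcs, and classify characters by the arcs containing their values at $x_1,\dots,x_k$. Some class has Haar measure at least $D^{-k}$, and it lies in a translate of $B$. So $B$ has measure at least $D^{-k}$.

By Chebyshev's inequality, the set $\{|\hat\omega|>\beta\}$ has measure at most $4/(k_{i+1}\beta^2)<D^{-k}$. For every $\xi_0\in\Gamma$, there is therefore some $\xi\in\xi_0B$ with $|\hat\omega(\xi)|\le\beta$. Hence

$$|\hat\nu(\xi_0)|\ge|\hat\nu(\xi)|-\beta\ge|\hat f(\xi)|-3\beta\ge1-3\beta .$$

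Now let $z\in\mathbb C$ have modulus $1-4\beta$, and put $w=\nu-z$ and $b=1-w\tilde w/9$. Then $\|w\|\le3$ and $|\hat w|\ge\beta$, so $0\le\hat b\le1-\beta^2/9$. The measure $b$ has at most $m=(k+1)^2$ atoms, so $b^n$ has at most $(n+1)^m$ atoms. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|b^n\|\le(n+1)^{m/2}(1-\beta^2/9)^n .$$

Thus $w^{-1}=\frac19\tilde w\sum_{n\ge0}b^n$ has norm at most a constant $C(\beta)$.

The map $z\mapsto(\nu-z)^{-1}=\sum_{n\ge0}z^n\nu^{-n-1}$ is holomorphic on $|z|<1-3\beta$. Cauchy's estimate on the circle $|z|=1-4\beta$ gives $\|\nu^{-n-1}\|\le C(\beta)(1-4\beta)^{-n}$. ∎
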